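# Near-Optimal Pole Selection for Well-Sampled Frequency Data, with Application to Minimum Order System Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic problem in model reduction and identification is to fit frequency response data, within a given tolerance, using as few poles as possible from a prescribed list. The usual heuristic minimizes the sum of the nuclear norms of the residues. We show that the problem is NP-hard, and that the heuristic can return about half of the listed poles when two suffice.

We give a deterministic method, based on polynomially many semidefinite programs (SDPs), that exceeds the tolerance by a factor of at most $1+\delta$. The number of poles it uses exceeds the minimum by a factor that is $c/\delta$ times a polylogarithm of the problem size, plus a doubly logarithmic term in the required precision. The assumption is that the values of any model at the sample frequencies bound it on the whole frequency band, up to the factor $c$. For every list of $N$ poles off the band, $7N$ suitable samples give $c=2$. The poles may be arbitrarily clustered.

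With one input or one output, the number of poles is the McMillan degree. For $m\times n$ systems, the guarantee on the degree has an additional factor $\min\{m,n\}$.

## 1 Introduction

In many approximation problems the candidate poles of a model are known in advance. They may be the modes of a structure, the output of an overparametrized identification, or a grid of time constants. Given distinct $p_1,\dots,p_N\in\mathbf C$, consider the models

$$H(s)=R_0+\sum_{i=1}^N\frac{R_i}{s-p_i},\qquad R_i\in\mathbf C^{m\times n}.\tag{1}$$

We say that $H$ *uses* the pole $p_i$ if $R_i\ne0$. Given frequencies $\omega_1,\dots,\omega_K$ (repetitions allowed), data $G_k\in\mathbf C^{m\times n}$, and a tolerance $\epsilon>0$, the minimum order approximation problem is

$$\begin{array}{ll}\text{minimize}&\deg H=\sum_{i=1}^N\mathbf{Rank}\,R_i\\ \text{subject to}&\operatorname{err}(H):=\max_k\|H(j\omega_k)-G_k\|\le\epsilon ,\end{array}\tag{2}$$

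where $\|\cdot\|$ is the spectral norm. Fazel, Hindi and Boyd [FHB01] posed this problem as the application of their nuclear norm heuristic, which replaces the objective by $\sum_i\|R_i\|_*$.

Even in the scalar case, (2) is a sparse approximation problem. For general dictionaries, such problems are NP-hard [Nat95]. Under a standard complexity assumption they cannot be approximated within a polylogarithmic factor, even with a relaxed tolerance [FKT15]. The standard guarantees for convex and greedy methods depend on incoherence, restricted isometry or conditioning [Nat95, Tro04, RFP10, DK11], or on separation [CF14]. These conditions fail for the functions $1/(s-p_i)$ when the poles cluster.

There are also error bounds for models with prescribed poles [SBTR12, FHD22], but they do not compare the order obtained with the least possible order. The methods of [Glo84, SMD08] choose the poles freely, and so address a different problem, whose exact solution is also NP-hard [Sca26].

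In this paper we show that (2) can be solved approximately, with no condition on the spacing of the poles. Let $\Omega$ be a compact interval containing the $\omega_k$, and assume that no pole lies on $j\Omega$. The poles need not be stable. We use the *sampling condition*

$$\max_{\omega\in\Omega}\|H(j\omega)\|\le c\,\max_k\|H(j\omega_k)\|,\tag{3}$$

where $c\geq1$. It says that a model cannot be large between the samples unless it is large at one of them. Throughout,

$$\rho=\min\{m,n\},\qquad g=\max_k\|G_k\|,\qquad L=\log(4KN),$$

and $C$, $C_1$ denote absolute constants.

**Theorem 1** *Suppose (2) is feasible, let $q$ be the least number of poles used by a feasible model, and let $0<\delta\le1$. In each of the following cases there is a deterministic algorithm that, given the data, $c$ and $\delta$, returns a model $H$ of the form (1) that satisfies $\operatorname{err}(H)\le(1+\delta)\epsilon$ and uses at most $\alpha q$ poles.*

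*(a) Condition (3) holds for all models (1), and*
$$\alpha=C\Big(cL^4\big(\delta^{-1}+\log(2\rho N)\big)+\log\log(3+g/\epsilon)\Big).$$

*(b) Condition (3) holds for all models that use at most $(\alpha+1)q$ poles, and*
$$\alpha=C\,cL^4\big(\delta^{-1}+\log(2+g/\epsilon)\big).$$

*In particular, $\deg H$ is at most $\rho\alpha$ times the optimal value of (2). The algorithm solves SDPs to absolute accuracy $\delta\epsilon/2$. Their number and size, and the number of other real operations, are polynomial in $N,K,m,n$ and, in case (b), $\log(2+g/\epsilon)$.*

We know of no earlier guarantee of this kind for (2). Case (a) includes $\mathcal H_\infty$ model reduction that retains the poles of the original system (§5.4). Case (b) allows lists with many more poles than there are samples.

Real operations include evaluations of elementary functions, and we do not track bit lengths. The constants are not optimized. We do not know whether the logarithmic factors, the factor $\rho$, or condition (3) can be removed.

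In §2 we transfer the problem to the unit disk. In §3 we show that a log-determinant of the residual Hankel operator is a supermodular function of the set of poles. In §4 we bound the error made in exchanging one set of poles for another. In §5 we combine these two facts to prove theorem 1, and we give the examples for the heuristic and for NP-hardness.

## 2 Removing poles with Blaschke products

After an affine change of $s$ we may take $\Omega=[-1,1]$. Put $s=j(z+1/z)/2$, so that $s$ runs over the band as $z$ runs over the unit circle. Write $p_i=j(\bar a_i+1/\bar a_i)/2$ with $0<|a_i|<1$. Then

$$\frac1{s-p_i}=\frac{2j\bar a_i}{1-\bar a_i^2}\left(\frac1{1-\bar a_iz}+\frac1{1-\bar a_i/z}-1\right).$$

Hence the models that use only poles indexed by $S\subseteq\{1,\dots,N\}$ are exactly the functions $H(s)=X(z)+X(1/z)$, with $X$ in

$$\mathcal K_S=\Big\{D+\sum_{i\in S}\frac{Q_i}{1-\bar a_iz}\ \Big|\ D,Q_i\in\mathbf C^{m\times n}\Big\}.$$

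This is the space of rational matrices that are bounded at infinity and have at most simple poles, located at $1/\bar a_i$, $i\in S$. The frequency $\omega_k$ corresponds to points $z_k,\bar z_k$ on the circle. We let $Z$ be the set of these points.

Define

$$b_i(z)=\frac{z-a_i}{1-\bar a_iz},\qquad B_S=\prod_{i\in S}b_i,\qquad k_S(z,w)=\frac{1-B_S(z)\overline{B_S(w)}}{1-z\bar w}.$$

We have

$$1-b_i(z)\overline{b_i(w)}=\frac{(1-|a_i|^2)(1-z\bar w)}{(1-\bar a_iz)(1-a_i\bar w)}.\tag{4}$$

Telescoping with (4) shows that $k_S$ is bounded for $|z|,|w|\le1$. It also shows that $k_S(z,w)$ and $zk_S(z,w)$, as functions of $z$, belong to the scalar space $\mathcal K_S$.

Let $T_S$ be the linear map that multiplies $D$ by $\overline{B_S(0)}$ and each $Q_i$ by $\overline{B_S(a_i)}$. One can think of $T_SX$ as what is left of $X$ after the poles in $S$ have been used. For disjoint sets, $T_{S\cup S'}=T_ST_{S'}$.

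For $X=\sum_tX_tz^t$, let $\Gamma_X=[X_{t+t'+1}]_{t,t'\ge0}$ be its Hankel operator. With $u_w=(1,w,w^2,\dots)^T$ and $u_i=u_{a_i}$,

$$\Gamma_X=\sum_i\bar a_i\,(\bar u_iu_i^*)\otimes Q_i.\tag{5}$$

This operator has rank at most $\rho N$, and it is a block of the operator of multiplication by $X(z)+X(1/z)$. Therefore

$$\|\Gamma_X\|\le\max_{\omega\in\Omega}\|H(j\omega)\|,\qquad\|\Gamma_X\|_F\le\sqrt{\rho N}\,\|\Gamma_X\|.\tag{6}$$

Finally, let $U$ be the forward shift on $\ell^2$ and let $M_S=B_S(U^*)^*$. This is multiplication by a finite Blaschke product, so it is an isometry. It satisfies $M_S^*u_w=B_S(w)u_w$, and the orthogonal complement of its range is $\mathcal N_S=\operatorname{span}\{u_i\mid i\in S\}$.

The next facts are classical. See [Wal35] for (i), and [BE96] for Bernstein inequalities of the type (iii).

**Lemma 1** *Let $X\in\mathcal K_{S'}$, and let $S$ be any set of indices.*

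*(i) $T_SX\in\mathcal K_{S'\setminus S}$ and $X-B_ST_SX\in\mathcal K_S$.*

*(ii) $\Gamma_{T_SX}=\Gamma_X(M_S\otimes I)$. In particular, $T_S$ increases neither $\|\Gamma_X\|$ nor $\|\Gamma_X\|_F$.*

*(iii) $\|X'(w)\|\le\|\Gamma_X\|\sum_{i\in S'}|b_i'(w)|$ for $|w|\le1$.*

*Proof:* For (i), note that $B_S(a_i)=0$ for $i\in S$, and that
$$X-B_ST_SX=Dk_S(\cdot,0)+\sum_iQ_ik_S(\cdot,a_i).$$
Part (ii) follows from (5).

For (iii), let $|w|<1$ and write $X'(w)=(u_w^T\otimes I)\Gamma_X(u_w\otimes I)$. By (5), we may replace $u_w$ on both sides by its projection onto $\mathcal N_{S'}$. The squared norm of this projection is

$$\frac{1-|B_{S'}(w)|^2}{1-|w|^2}\le\sum_{i\in S'}\frac{1-|b_i(w)|^2}{1-|w|^2}=\sum_{i\in S'}|b_i'(w)|.$$

The case $|w|=1$ follows by continuity. □

The lemma shows that (3) is easy to arrange. By (iii) and (6),

$$\Big\|\frac d{d\theta}H(j\cos\theta)\Big\|\le\beta(\theta)\max_{\omega\in\Omega}\|H(j\omega)\|,\qquad\beta(\theta)=\sum_i\big(|b_i'(e^{j\theta})|+|b_i'(e^{-j\theta})|\big).$$

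Since $\int_0^\pi\beta=2\pi N$, we can place $\lceil2\pi N\rceil\le7N$ samples so that every $\theta$ is within distance $1/2$ of a sample, measured by $\beta\,d\theta$. Then (3) holds with $c=2$. It also holds for any set of frequencies containing these.

## 3 Supermodularity of the log-determinant

The approximation error does not have diminishing returns as a function of the set of poles. Two nearby poles can imitate a double pole, while either one alone is of little use. A log-determinant, of the kind proposed as a rank surrogate in [FHB03], does have diminishing returns.

**Theorem 2** *Let $X\in\mathcal K_{\{1,\dots,N\}}$ have a single column, let $\lambda>0$, and define*

$$\Phi(S)=\log\det\big(I+\lambda\,\Gamma_{T_SX}^*\Gamma_{T_SX}\big).$$

*Then, for all disjoint $S$ and $S'$,*

$$0\le\Phi(S)-\Phi(S\cup S')\le\sum_{i\in S'}\big(\Phi(S)-\Phi(S\cup\{i\})\big).\tag{7}$$

By (5), $\Phi(S)$ can be computed from two $N\times N$ Gram matrices whose entries have closed forms.

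The theorem lets us apply the standard analysis of greedy covering [Wol82]. Suppose that $\Phi(S^\star)\le1/2$ for some set $S^\star$ of size $q\geq1$. Start from $S=\emptyset$, and repeatedly add the index that decreases $\Phi$ the most. By (7) with $S'=S^\star\setminus S$, each step multiplies $\Phi(S)-1/2$ by at most $1-1/q$, as long as this quantity is positive. If $\Phi(\emptyset)>1$, we therefore reach $\Phi(S)\le1$ within

$$\big\lceil q\log(2\Phi(\emptyset))\big\rceil\tag{8}$$

steps.

Theorem 2 is proved in appendix A.

## 4 Exchanging poles

The greedy method will bring the error within a polynomial factor of $\epsilon$. To go further, we need to know how well a set $S$ can stand in for another set $S'$ at each frequency.

For $|z|=1$ define

$$r_i=|z-a_i|,\qquad x_i=\frac{1-|a_i|}{r_i}\in(0,1],\qquad y_i=\sum_{l\in S,\ r_l\le r_i}x_l,$$

and

$$h_i^S(z)=\frac{x_i\log(2N/x_i)}{1+y_i}.$$

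The number $x_i$ measures the influence of pole $i$ at $z$. In $h_i^S$, this influence is discounted by the total influence of the poles of $S$ that are at least as close to $z$.

**Theorem 3** *For any sets $S,S'$ and any $Y\in\mathcal K_{S'}$, there is $\tilde Y\in\mathcal K_S$ such that*

$$\|Y(z)-\tilde Y(z)\|\le C_1\log^2(4N)\,\|\Gamma_Y\|\sum_{i\in S'}h_i^S(z)\qquad\text{for all }|z|=1.$$

The bound is a sum over $S'$ of computable terms, and it does not involve the size of the residues of $Y$. The next lemma shows that a small set $S$ makes these terms small on average.

**Lemma 2** *Let $\mathcal A\subseteq\{1,\dots,N\}$ and $\nu>0$, and let $\xi_i\in[0,1]$, $i\in\mathcal A$, satisfy $\sum_i\xi_i\le\nu$. With polynomially many operations, one can find $S\subseteq\mathcal A$ such that $|S|\le2\nu$ and*

$$\sum_{i\in\mathcal A}\xi_ih_i^S(z)\le17L^2\qquad\text{for all }z\in Z.$$

The proofs are in appendices B and C.

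## 5 Minimum order system approximation

Let $H^\star$ be a feasible model that uses a set $S^\star$ of $q$ poles, and let $X^\star\in\mathcal K_{S^\star}$ correspond to it. The algorithm first tries a constant model, so we may assume $q\ge1$.

We may also assume that $q$ is known. Indeed, we can run the algorithm for each value $1,\dots,N$, abandon any run that exceeds the iteration bound in §5.2, and keep the model with the fewest poles among those with error at most $(1+\delta)\epsilon$.

We say that a set $S$ has *residual at most $\gamma$* if $\|\Gamma_{T_SX^\star}\|\le\gamma$. The algorithm does not know $X^\star$, but it maintains a set together with a bound on its residual.

### 5.1 Greedy selection

In this subsection, (3) is assumed for all models. One SDP gives a model $H_0$, possibly using every pole, with $\operatorname{err}(H_0)\le2\epsilon$. Let $X_0$ correspond to it. By (3) and (6),

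$$\|\Gamma_{X_0-X^\star}\|_F\le E:=3c\epsilon\sqrt{\rho N},\qquad\|\Gamma_{X_0}\|_F\le c(g+2\epsilon)\sqrt{\rho N}.$$

Stack the entries of $X_0$ into one column, which does not change the Frobenius norms. Define $\Phi$ for this column, with $\lambda=1/(2E^2)$.

Since $T_{S^\star}X^\star$ is constant, lemma 1(ii) gives $\Phi(S^\star)\le\lambda E^2=1/2$. The Hankel operator of the column has rank at most $N$, so $\Phi(\emptyset)\le2N\log(2+g/\epsilon)$. By (8), the greedy method finds $S$ with $\Phi(S)\le1$ and

$$|S|\le\big\lceil q\log\big(4N\log(2+g/\epsilon)\big)\big\rceil.\tag{9}$$

From $1+\lambda\|\Gamma_{T_SX_0}\|_F^2\le e^{\Phi(S)}<3$ we get $\|\Gamma_{T_SX_0}\|_F\le2E$. Hence $S$ has residual at most

$$\gamma_0=3E=9c\epsilon\sqrt{\rho N}.\tag{10}$$

### 5.2 Refinement via SDP

For a fixed set of poles, minimizing $\operatorname{err}(H)$ is an SDP. A dual feasible point consists of matrices $\Lambda_k$ with $\sum_k\|\Lambda_k\|_*\le1$, such that $\sum_k\mathbf{Tr}\,\Lambda_k^*H(j\omega_k)=0$ for all models with those poles. Its value is $\Re\sum_k\mathbf{Tr}\,\Lambda_k^*G_k$.

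Suppose we solve this SDP with duality gap at most $\eta/2$. Then we obtain either a model with error at most $\epsilon+\eta$, or weights $\mu_k=\|\Lambda_k\|_*$ with $\sum_k\mu_k\le1$ and

$$\sum_k\mu_k\|H(j\omega_k)-G_k\|\ge\epsilon+\eta/2\quad\text{for every model $H$ with those poles}.\tag{11}$$

In the second case, the weights tell us where poles are missing. We use them in a reweighting scheme of the kind developed in [Cla95, BG95]. The separate treatment of heavy poles follows the idea of knapsack cover inequalities [CFLP00].

**Lemma 3** *Given a set $S_1$ with residual at most $\gamma$, where $\gamma>0$, and given $\eta>0$, put $\nu=136\,C_1qL^4\gamma/\eta$. By solving at most $1+6q\log N$ SDPs, one can find $S_2\supseteq S_1$ with $|S_2\setminus S_1|\le3\nu$, and a model with poles in $S_2$ and error at most $\epsilon+\eta$.*

*Proof:* Start with weights $v_i=1$ for $i\notin S_1$, and write $V$ for their current sum. Repeat the following steps.

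1. Put $\xi_i=\nu v_i/V$ and $S_0=S_1\cup\{i\mid\xi_i\ge1\}$. Apply lemma 2 to the indices outside $S_0$ to obtain $S$.
2. Solve the SDP for $S_2=S_0\cup S$. Stop if it gives error at most $\epsilon+\eta$.
3. Otherwise take $\mu$ from (11). For each $i\notin S_0$, multiply $v_i$ by $1+\theta_i$, where
$$\theta_i=\min\Big\{1,\ \frac{2C_1L^2\gamma}{\eta}\sum_k\mu_k\big(h_i^S(z_k)+h_i^S(\bar z_k)\big)\Big\}.$$

At most $\nu$ indices have $\xi_i\ge1$, so $|S_2\setminus S_1|\le3\nu$. It remains to bound the number of updates.

Let $Y=T_{S_0}X^\star$. By lemma 1, $Y\in\mathcal K_{S^\star\setminus S_0}$ and $\|\Gamma_Y\|\le\gamma$. Take $\tilde Y\in\mathcal K_S$ from theorem 3, and put

$$\tilde X=(X^\star-B_{S_0}Y)+B_{S_0}\tilde Y.$$

The first term is in $\mathcal K_{S_0}$. The second is in $\mathcal K_{S_0\cup S}$, because $S_0$ and $S$ are disjoint. On the circle, $\|X^\star-\tilde X\|=\|Y-\tilde Y\|$. The corresponding model therefore satisfies

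$$\|\tilde H(j\omega_k)-G_k\|\le\epsilon+C_1L^2\gamma\sum_{i\in S^\star\setminus S_0}\big(h_i^S(z_k)+h_i^S(\bar z_k)\big).$$

Substituting in (11) gives $\sum_{i\in S^\star\setminus S_0}\theta_i\ge1$. So each update at least doubles $\prod_{i\in S^\star\setminus S_1}v_i$.

On the other hand, by lemma 2, the relative increase of $V$ in an update is

$$\frac1\nu\sum_{i\notin S_0}\xi_i\theta_i\le\frac{2C_1L^2\gamma}{\nu\eta}\cdot34L^2=\frac1{2q}.$$

After $t\geq1$ updates we thus have $2^t\le V^q\le N^qe^{t/2}$, which gives $t\le6q\log N$. □

### 5.3 Proof of theorem 1

Suppose lemma 3 returns $S_2$ and a model $H_2$, corresponding to $X_2$. Then $T_{S_2}X_2$ is constant, and $H_2-H^\star$ has norm at most $2\epsilon+\eta$ at the samples. By (3), (6) and lemma 1(ii), the set $S_2$ has residual at most $c(2\epsilon+\eta)$.

While $\gamma>8c\epsilon$, we apply lemma 3 with $\eta=\gamma/(4c)$. Each application adds $O(qcL^4)$ poles and lets us replace $\gamma$ by $\gamma/2$. Once $\gamma\le8c\epsilon$, we apply it a last time with $\eta=\delta\epsilon$. This adds $O(qcL^4/\delta)$ poles and gives a model with error at most $(1+\delta)\epsilon$. In every application, $\eta\ge\delta\epsilon$.

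In case (a) we start from the greedy set. By (10), there are $O(\log(2\rho N))$ halvings. Adding (9) gives the stated value of $\alpha$.

In case (b) we start from the empty set, which has residual at most $c(g+\epsilon)$. There are then $O(\log(2+g/\epsilon))$ halvings. Condition (3) is applied only to $H^\star$ and to the differences $H_2-H^\star$, and these use at most $(\alpha+1)q$ poles.

Finally, $\deg H$ is at most $\rho$ times the number of poles used by $H$, and $q$ is at most the optimal value of (2). □

### 5.4 Real systems and $\mathcal H_\infty$ model reduction

Suppose the list of poles is closed under conjugation and a real model is required. We add the mirrored data $(-\omega_k,\bar G_k)$, apply theorem 1 (assuming (3) for the enlarged set of samples), and replace $H(s)$ by $\frac12\big(H(s)+\overline{H(\bar s)}\big)$. This does not increase the error, and it at most doubles the number of poles.

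In model reduction we choose the samples ourselves, so no sampling assumption is needed. Suppose the poles are stable. Applying lemma 1(iii) after a Cayley transform gives, for every $F$ of the form (1),

$$\Big\|\frac d{d\omega}F(j\omega)\Big\|\le\|F\|_\infty\sum_i\varphi_i'(\omega),\qquad\varphi_i(\omega)=2\arctan\frac{\omega-\Im p_i}{|\Re p_i|}.$$

With $M=\lceil4N/\delta\rceil$, take as samples the points

$$\Im p_i+|\Re p_i|\,l/M,\qquad i=1,\dots,N,\quad l=-M^2,\dots,M^2.\tag{12}$$

Between any frequency and the nearest sample, each $\varphi_i$ changes by at most $2/M$. Hence $\|F\|_\infty\le(1+\delta)\max_k\|F(j\omega_k)\|$. Theorem 1(a) now gives the following.

**Corollary 1** *Let $G$ have the form (1) with stable poles, let $\epsilon>0$, and let $0<\delta\le1$. Suppose some model (1) that uses $q$ poles is within $\epsilon$ of $G$ in $\mathcal H_\infty$ norm. Then, with a number of SDPs and operations polynomial in $N,m,n,1/\delta$, one can find $H$ of the form (1) such that $\|G-H\|_\infty\le(1+\delta)^2\epsilon$ and $H$ uses at most*

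$$Cq\Big(\delta^{-1}\log^5(2\rho N/\delta)+\log\log(3+\|G\|_\infty/\epsilon)\Big)$$

*poles.*

### 5.5 Examples

*The nuclear norm heuristic can miss the minimum order by a factor proportional to $N$.* Let $d=N-2\ge2$. In this example, let $z=(1-s)/(1+s)$. The data are samples of $G=z^2$, and $\epsilon=1/9$. In the variable $z$, the listed poles are $\infty$, $1/a$ with $0<a<1/10$, and the $d$ roots of $z^d=10$. All of them are stable.

The models are the functions

$$\frac{P(z)}{(1-z^d/10)(1-az)},\qquad\deg P\le d+2.$$

By Bernstein's inequality for $P$, a suitable set of $O(N)$ equally spaced points on the circle gives $c=2$ on the whole axis. The same points work for all $a\in[0,1/10]$.

The model $z^2/(1-az)$ is feasible and has order two. The model $z^2/(1-z^d/10)$ is also feasible and does not depend on $a$. So the residues of any minimizer of $\sum_i|R_i|$ stay bounded as $a\to0$.

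Suppose that, along a sequence $a\to0$, some minimizer uses fewer than $d/2$ of the roots. Pass to a convergent subsequence. The limit $H$ has at most a simple pole at $z=\infty$, and its other poles form a set $A$ of fewer than $d/2$ roots. It satisfies $\|G-H\|_\infty\le2/9$. Now apply the maximum principle, outside the disk, to

$$z^{-2}(G-H)\prod_{\zeta\in A}\frac{z-\zeta}{1-\bar\zeta z}.$$

Its value at infinity gives $\|G-H\|_\infty\ge10^{-|A|/d}>0.31$, a contradiction.

Thus, for small $a$, every solution of the heuristic has order at least $(N-2)/2$. The argument also applies if the heuristic is given the tolerance $4\epsilon/3$, or if $|R_i|$ is weighted by any positive continuous function of $p_i$, such as $1/|\Re p_i|$. On the same data, theorem 1 with $\delta=1/3$ gives order $O(\log^5N)$.

*Exact solution of (2) is NP-hard, even for scalar data with $c=2$.* We adapt the subset sum reduction for Reed–Solomon codes [CM07]. It is NP-complete to decide whether some $q$ of the distinct positive integers $t_1,\dots,t_N$ sum to a given $t$.

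Take $p_i=-t_i$, $f(s)=s^2-ts$ and $\epsilon=1$. Choose $q+2$ distinct rational frequencies, symmetric about zero, and let $W(s)=\prod_k(s-j\omega_k)$. At each of them give the two data values $\eta f(j\omega_k)\pm1$, where $\eta>0$. These force $H(j\omega_k)=\eta f(j\omega_k)$. At the samples (12), with $\delta=1$, give the value zero.

Suppose a feasible $H=P/Q$ has $Q=\prod_{i\in A}(s+t_i)$ with $|A|\le q$. The polynomial $\eta fQ-P$ has degree $|A|+2$ and vanishes at the $q+2$ zeros of $W$. So $|A|=q$ and this polynomial equals $\eta W$. Comparing coefficients of $s^{q+1}$ gives $\sum_{i\in A}t_i=t$.

Conversely, for such a set $A$, the model $\eta(f-W/Q)$ is proper and meets the interpolation conditions. It is bounded by one on the axis if $\eta$ is small enough, and a value of $\eta$ with polynomially many bits works for all $A$.

## A Proof of theorem 2

Replacing $X$ by $T_SX$, we may assume $S=\emptyset$. Write $\Gamma=\Gamma_X$, $A=I+\lambda\Gamma^*\Gamma$ and $W=A^{-1}$. The operator $A-I$ has finite rank, so all determinants below reduce to finite ones.

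**Part 1.** *A ratio of Gram determinants:* By lemma 1(ii), $e^{\Phi(S')}=\det(M_{S'}^*AM_{S'})$. This is the determinant of the compression of $A$ to $\mathcal N_{S'}^\perp$. By the Schur complement formula, it equals $\det A$ times the determinant of the compression of $W$ to $\mathcal N_{S'}$. In the basis $u_i$, $i\in S'$, this reads

$$e^{\Phi(S')-\Phi(\emptyset)}=\frac{\det[u_i^*Wu_l]}{\det[u_i^*u_l]}.\tag{13}$$

Since $0<W\le I$, the ratio is at most one. This proves the first inequality in (7).

**Part 2.** *A Hadamard product:* The Hankel structure gives $\Gamma U=(U^*\otimes I)\Gamma$, so $U^*AU\le A$. In other words, $A^{1/2}UA^{-1/2}$ is a contraction. Its adjoint is then a contraction too, which means that

$$\Delta:=W-UWU^*\ge0.$$

Since $U^*u_i=a_iu_i$ and $u_i^*u_l=1/(1-\bar a_ia_l)$, we have

$$u_i^*Wu_l=(u_i^*\Delta u_l)(u_i^*u_l).$$

Oppenheim's inequality [HJ13, §7.8] states that $\det(F\circ P)\ge\det P\prod_iF_{ii}$ for positive semidefinite $F$ and $P$, where $\circ$ is the entrywise product. Applied to (13), it gives

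$$\Phi(S')-\Phi(\emptyset)\ge\sum_{i\in S'}\log(u_i^*\Delta u_i).$$

By (13) for a single index, the $i$th term on the right equals $\Phi(\{i\})-\Phi(\emptyset)$. This proves the second inequality. □

## B Proof of theorem 3

We average the interpolation operators that belong to random subsets of $S$. This is in the spirit of rational Fejér means [Rus79], and it introduces no poles outside $S$. The subsets are correlated along dyadic blocks, as in the Rademacher–Menshov argument. Let $J=\lceil\log_2N\rceil+1$.

**Part 1.** *The kernel:* Fix $|w|<1$. We construct a random subset $A\subseteq S$, whose law depends on $w$ but not on $z$, such that $\kappa(z,w)=\mathbf E\,B_A(z)\overline{B_A(w)}$ satisfies

$$|\kappa(z,w)|\le\frac{48J^2}{1+\sum_{l\in S}|\psi_l|},\qquad\psi_l=1-b_l(z)\overline{b_l(w)},\quad|z|=1.\tag{14}$$

Let $\tilde a_l$ and $\zeta$ be the images of $a_l$ and $z$ under the map $z\mapsto(z-w)/(1-\bar wz)$. Disk automorphisms leave $\psi_l$ unchanged, so (4) gives

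$$\psi_l=\frac{1-|\tilde a_l|^2}{1-\overline{\tilde a_l}\,\zeta}.$$

Thus $\Re\psi_l>0$, and $\Im\psi_l$ has the sign of $\Im(\overline{\tilde a_l}\zeta)$.

List $S$ by increasing $\arg\tilde a_l\in[0,2\pi)$, taking $\arg0=0$ and breaking ties by index. For each $z$, this list splits into at most three consecutive runs, on each of which the $\psi_l$ lie in one closed quadrant. For such a run $\mathcal R$,

$$\sum_{l\in\mathcal R}|\psi_l|\le\sqrt2\,\Big|\sum_{l\in\mathcal R}\psi_l\Big|.\tag{15}$$

Consider the dyadic blocks of the positions $1,\dots,2^{J-1}$. Each position lies in $J$ blocks, and each run is a disjoint union of at most $2J$ blocks. Give the blocks $\mathcal I$ independent variables $t_{\mathcal I}$, uniform on $[0,1]$, and put

$$\xi_l=\frac1{2J}\sum_{\mathcal I\ni l}t_{\mathcal I}\in[0,1/2].$$

Given these variables, include each $l$ in $A$ independently with probability $\xi_l$. Then $\kappa=\mathbf EF$, where $F=\prod_{l\in S}(1-\xi_l\psi_l)$. Let $F_l$ be the same product with the $l$th factor omitted, so that

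$$\psi_lF=\psi_lF_l-\xi_l\psi_l^2F_l.\tag{16}$$

Since $|1-\psi_l|\le1$, we have $2\Re\psi_l\ge|\psi_l|^2$. Hence

$$|1-\xi_l\psi_l|^2\le1-\xi_l(1-\xi_l)|\psi_l|^2\le e^{-\xi_l|\psi_l|^2/2}.$$

In particular $|F|\le1$. Put $\sigma=\sum_l\xi_l|\psi_l|^2$. Each term of this sum is at most $2$, so

$$\sum_l\xi_l|\psi_l|^2|F_l|\le\sigma e^{-(\sigma-2)/4}<3.\tag{17}$$

For a block $\mathcal I$ we have $\sum_{l\in\mathcal I}\psi_lF_l=-2J\,\partial F/\partial t_{\mathcal I}$. Integrating over $t_{\mathcal I}$ and using $|F|\le1$ gives

$$\Big|\mathbf E\sum_{l\in\mathcal I}\psi_lF_l\Big|\le4J.\tag{18}$$

Now sum (16) over a run and take expectations. By (17) and (18),

$$|\kappa|\,\Big|\sum_{l\in\mathcal R}\psi_l\Big|\le8J^2+3.$$

Adding over the runs and using (15) gives $|\kappa|\sum_l|\psi_l|\le3\sqrt2(8J^2+3)\le47J^2$. Together with $|\kappa|\le1$, this proves (14).

**Part 2.** *The approximant:* Let $d^2w$ denote area measure on the unit disk. We have

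$$Y(z)=Y(0)+\frac1\pi\int Y'(w)\frac z{1-z\bar w}\,d^2w.$$

For $|z|<1$ this follows by expanding in powers of $z$. It extends to $|z|=1$ by dominated convergence. Define

$$\tilde Y(z)=Y(0)+\frac1\pi\int Y'(w)\frac{z(1-\kappa(z,w))}{1-z\bar w}\,d^2w.$$

The ordering in part 1 is a measurable function of $w$. The scalar factor in the integrand is $\mathbf E\,zk_A(z,w)$, which is bounded and belongs to $\mathcal K_S$. Hence $\tilde Y\in\mathcal K_S$.

Fix $|z|=1$ and write $r=|z-w|=|1-z\bar w|$. Since $|1-a_l\bar w|\le r_l+r$, identity (4) gives $|\psi_l|\ge x_l\,r/(r+r_l)$. So, for every index $i$,

$$\sum_{l\in S}|\psi_l|\ge y_i\,\frac r{r+r_i}.$$

By (14) and lemma 1(iii),

$$\|Y(z)-\tilde Y(z)\|\le48J^2\|\Gamma_Y\|\sum_{i\in S'}I_i,\qquad I_i=\frac1\pi\int\frac{|b_i'(w)|\,d^2w}{r\big(1+y_ir/(r+r_i)\big)}.$$

**Part 3.** *The integral:* It remains to show that $I_i\le Ch_i^S(z)$. Put $d_i=1-|a_i|=x_ir_i$ and $t=|w-a_i|$. Since $|1-\bar a_iw|\ge\max\{t,d_i\}$,

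$$|b_i'(w)|\le\frac{2d_i}{\max\{t,d_i\}^2}.$$

Where $r\le r_i/2$, we have $t\ge r_i/2$. The disk meets the circle of radius $r$ about $z$ in an arc of length at most $\pi r$. This region therefore contributes at most

$$\frac{8d_i}{r_i^2}\int_0^{r_i/2}\frac{dr}{1+y_ir/(2r_i)}=16x_i\frac{\log(1+y_i/4)}{y_i}\le C\,\frac{x_i\log(2N)}{1+y_i}.$$

Here we used $y_i\le N$. The middle expression is read as $4x_i$ when $y_i=0$.

Where $r>r_i/2$, we have $r/(r+r_i)\ge1/3$ and $r\ge\max\{t,r_i\}/3$. In polar coordinates about $a_i$, this region contributes at most

$$\frac{36d_i}{1+y_i}\int_0^\infty\frac{t\,dt}{\max\{t,d_i\}^2\max\{t,r_i\}}=\frac{36x_i}{1+y_i}\Big(\frac32+\log\frac1{x_i}\Big).$$

Both contributions are at most a constant times $h_i^S(z)$. □

## C Proof of lemma 2

For $z\in Z$ and $i\in\mathcal A$, let

$$\tau_i=\sum_{l\in\mathcal A,\ r_l\le r_i}\xi_lx_l.$$

Suppose each $l\in\mathcal A$ is put in $S$ independently with probability $\xi_l$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, we have $\mathbf Ee^{-y_i}\le e^{-\tau_i/2}$. Hence

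$$\Psi=\frac{|S|}{2\nu}+\sum_{z\in Z}\sum_{i\in\mathcal A}e^{\tau_i/2-L-y_i}$$

has mean at most $1/2+2KNe^{-L}=1$.

The conditional means of $\Psi$ are explicit sums of products. As in [Rag88], we can therefore decide the indices one at a time and reach a set with $\Psi\le1$. For this set, $|S|\le2\nu$, and $y_i\ge\tau_i/2-L$ for all $z$ and $i$.

Fix $z\in Z$. The indices with $\tau_i\le4L$ satisfy $\sum\xi_ix_i\le4L$. For the others, $1+y_i\ge(1+\tau_i)/4$. Order the indices by increasing $r_i$. Then $\tau_i$ is at least the corresponding partial sum of the numbers $\xi_lx_l$, and comparison with an integral gives

$$\sum_i\frac{\xi_ix_i}{1+y_i}\le4L+4\sum_i\frac{\xi_ix_i}{1+\tau_i}\le4L+4\log(1+N)\le8L.$$

Finally, for $0<x\le1$,

$$x\log\frac{2N}x=x\log(2N^2)+x\log\frac1{Nx}\le2Lx+\frac1N.$$

Therefore $\sum_i\xi_ih_i^S(z)\le16L^2+1\le17L^2$. □
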